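# A Square-Root Law of Large Deviations for Interlaced Mixing Random Fields, with an Application to Kernel Classification

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous étudions les champs sur $\mathbb Z^N$ dont les coefficients de mélange portent sur des ensembles d'indices quelconques. Si la corrélation maximale est inférieure à 1 à une certaine distance, les sommes hilbertiennes centrées à termes bornés vérifient l'inégalité de Bernstein, à constantes près, avec la racine carrée de l'exposant usuel. Pour un alphabet fini et une corrélation maximale au plus $r$ entre ensembles disjoints, nous calculons les grandes déviations de la loi empirique dans le pire des cas : la distance de Fisher–Rao y remplace l'entropie relative. Nous déterminons aussi le rôle de la vitesse de mélange et donnons une application à la règle de la fenêtre mobile.

**Mots-clés.** Mélange entrelacé ; inégalité de Bernstein ; théorème de Sanov ; distance de Fisher–Rao ; fenêtre mobile.

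**Abstract.** We study random fields on $\mathbb Z^N$ whose mixing coefficients are taken over arbitrary index sets. If the maximal correlation is less than 1 at some distance, centered Hilbert-valued sums with bounded terms satisfy Bernstein's inequality, up to constants, with the square root of the usual exponent. For finite-valued fields with a given marginal law and maximal correlation at most $r\in(0,1)$ between disjoint sets, we find the worst-case large deviations of the empirical law on $m$ sites. The speed is $\sqrt m$, and the rate function is $\sqrt{2\log(1/r)}$ times the Fisher–Rao distance. Stationary fields mixing at a rate $\exp(-ct^{N/2})$ approach this bound arbitrarily closely. For bounded stationary real fields mixing at a rate $\exp(-ct^\gamma)$, $0<\gamma<N$, the worst-case speed on a cube of side $n$ is $n^{\max(N/2,\gamma)}$. As an application, under Besicovitch and covering number conditions, the moving window rule is strongly consistent with no assumption on the mixing rate.

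**Keywords.** Interlaced mixing; Bernstein inequality; Sanov theorem; Fisher–Rao distance; moving window rule.

## 1 Introduction

Almost sure results for spatially dependent curves usually rest on an exponential inequality. Abraham et al. (2006) treat the moving window rule for independent curves, and Younso (2017) treats time series. For random fields, Younso (n.d.) states consistency under polynomial $\alpha$-mixing and strong consistency under polynomial $\beta$-mixing. Both coefficients are taken there over arbitrary pairs of index sets, with no factor depending on their sizes.

In that setting, coupling with independent blocks is of little help. With the usual definition of $\beta$, a stationary $\beta$-mixing field is finitely dependent (Bradley (1989)). The coefficient printed in Younso (n.d.) has the supremum outside the expectation and is equal to $2\alpha$. The real question is therefore how much concentration this $\alpha$-mixing condition provides by itself.

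The closest earlier results are the Rosenthal inequalities of Bryc and Smoleński (1993), Peligrad and Gut (1999) and Utev and Peligrad (2003). They need no mixing rate and give tails of every polynomial order. The Bernstein inequalities of Merlevède et al. (2011), Valenzuela-Domínguez et al. (2017) and Yuan and Dette (2022) rely on fast decay of the coefficients.

We prove an exponential inequality that needs no rate. For finite-valued fields we also identify the exact worst-case exponent. In dimension $N\ge2$, this exponent is not improved by assuming exponential mixing.

The random splitting of the sample used below is due to Bradley (1992) and Bryc and Smoleński (1993). The passage from a spectral gap to exponential tails is in the spirit of Gromov and Milman (1983) and Aida and Stroock (1994).

## 2 Mixing random fields and the moving window rule

For $\mathbf n\in(\mathbb N^*)^N$, put $\mathcal I_{\mathbf n}=\prod_l\{1,\dots,n_l\}$ and $\hat{\mathbf n}=n_1\cdots n_N$. The notation $\mathbf n\to\infty$ means $\min_l n_l\to\infty$, and $\mathcal I_n$ is the cube of side $n$. For a field $\{Z_{\mathbf i}\}$, define

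$$\alpha(t)=\sup|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|,\qquad \rho(t)=\sup|\mathrm{Corr}(f,g)|.$$

The suprema run over all $\mathcal S,\mathcal T\subset\mathbb Z^N$ at Euclidean distance at least $t$. The event $A$ and the square integrable variable $f$ depend on $Z_{\mathcal S}$, while $B$ and $g$ depend on $Z_{\mathcal T}$. These coefficients are often written $\alpha^*$ and $\rho^*$. We use two known facts.

* One has $4\alpha(t)\le\rho(t)$. For a strictly stationary field, $\alpha(t)\to0$ if and only if $\rho(t)\to0$ (Bradley (1993); Bradley (2005), Theorem 2.1).
* *Tensorization.* If countably many pairs $(U_l,V_l)$ are independent, the maximal correlation of $(U_l)_l$ and $(V_l)_l$ is the supremum of those of the pairs (Csáki and Fischer (1963); Bradley (2005), Section 5).

In classification, $Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i})$ is stationary with values in $\mathcal E\times\{0,1\}$, where $\mathcal E$ is a separable metric space. Let $(X,Y)$ be a copy of $Z_{\mathbf 0}$ independent of the field, let $\mu$ be the law of $X$, and put $\eta(x)=\mathbb P(Y=1\mid X=x)$. Write $B_{x,b}$ for the closed ball. The moving window rule with smoothing factor $b=b(\mathbf n)$ is

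$$g_{\mathbf n}(x)=1\iff\sum_{\mathbf i\in\mathcal I_{\mathbf n}}(2Y_{\mathbf i}-1)\mathbb 1_{\{X_{\mathbf i}\in B_{x,b}\}}>0 .$$

Its error probability given the training data is $L_{\mathbf n}$, and the Bayes risk is $L^*$.

## 3 Hypotheses and results

**Assumption 1** There is an integer $t_0\ge1$ such that $\rho(t_0)<1$.

Every strictly stationary field with $\alpha(t)\to0$ satisfies this assumption, however slow the convergence.

**Theorem 1 (Bernstein inequality)** Let $\{\xi_{\mathbf i}\}$ be a centered field in a separable Hilbert space, with $\|\xi_{\mathbf i}\|\le M$, satisfying Assumption 1. Put $\tau=1-\rho(t_0)$. For every finite set $I$, every $v\ge\sum_I\mathbb E\|\xi_{\mathbf i}\|^2$ and every $x>0$,

$$\mathbb P\Big(\Big\|\sum_{\mathbf i\in I}\xi_{\mathbf i}\Big\|\ge x\Big)\le\frac{75\,t_0^N}{\tau^2}\exp\Big(-\frac{\tau^{3/2}}{100\,t_0^N}\,\frac{x}{\sqrt{v+Mx}}\Big).$$

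For independent variables the exponent is of order $x^2/(v+Mx)$. The main theorem shows that the square root is unavoidable and gives the exact constant.

Let $\Sigma$ be a finite set with at least two elements, and let $\mathcal P$ be the set of laws on $\Sigma$. Fix $\mu\in\mathcal P$ with full support and $r\in(0,1)$. Put

$$\kappa=\sqrt{2\log(1/r)},\qquad D(\mu,\nu)=2\arccos\sum_{e\in\Sigma}\sqrt{\mu_e\nu_e},\qquad D(\mu,\Gamma)=\inf_{\nu\in\Gamma}D(\mu,\nu).$$

Thus $D$ is the Fisher–Rao distance (Rao (1945)). The empirical law of $(Z_{\mathbf i})_{\mathbf i\in I}$ is denoted by $\hat\mu_I$.

**Theorem 2 (Large deviations)** Let $\Gamma\subset\mathcal P$ be nonempty.

(i) Uniformly over all $\Sigma$-valued fields with marginal laws $\mu$ and $\rho(1)\le r$, and over all sets $I$ of $m$ sites,

$$\mathbb P(\hat\mu_I\in\Gamma)\le\exp\big(-(\kappa D(\mu,\Gamma)-o(1))\sqrt m\big),\qquad m\to\infty .$$

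(ii) If $\Gamma$ is open and $\delta>0$, there is a strictly stationary field of this kind, with $\rho(t)=O(e^{-ct^{N/2}})$ for some $c>0$, such that for all large $n$

$$\mathbb P(\hat\mu_{\mathcal I_n}\in\Gamma)\ge\exp\big(-(\kappa D(\mu,\Gamma)+\delta)\,n^{N/2}\big).$$

For example, take Bernoulli variables of mean $p$, and $p<q<1$. The worst-case probability of a frequency above $q$ has exponent

$$2\kappa\sqrt m\,(\arcsin\sqrt q-\arcsin\sqrt p).$$

For $q\le1/2$, this is at most $3\kappa x/\sqrt{v+x}$, where $v=mp(1-p)$ and $x=m(q-p)$. So the form of the exponent in Theorem 1 is optimal for every ratio $x/v$.

No other statistic can do better than the speed $\sqrt m$.

**Corollary 1 (Tests)** Let $\mu\ne\nu$ have full support. A field with $\rho(1)\le r$, not necessarily stationary, is observed at $m$ sites. Its marginal laws are all $\mu$ or all $\nu$. The minimax error probability $e_m$ for deciding between the two cases satisfies $m^{-1/2}\log e_m\to-\kappa D(\mu,\nu)/2$.

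A mixing rate improves the speed only beyond a threshold.

**Theorem 3 (Mixing rate)** Let $0<\gamma<N$ and $s=\max(N/2,\gamma)$. Consider bounded, centered, strictly stationary real fields with $\alpha(t)=O(e^{-ct^\gamma})$ for some $c>0$.

(i) For each such field and each $\epsilon>0$, there is $c'>0$ with $\mathbb P(|\sum_{\mathcal I_n}\xi_{\mathbf i}|\ge\epsilon n^N)\le\exp(-c'n^s)$ for large $n$.

(ii) One such field, with values $\pm1$, satisfies $\mathbb P(\sum_{\mathcal I_n}\xi_{\mathbf i}\ge n^N/2)\ge\exp(-Cn^s)$ for some $C$ and all large $n$.

We do not determine the sharp constants when $\gamma>N/2$, or when only Assumption 1 with $t_0>1$ is known.

For classification we add two hypotheses from Abraham et al. (2006).

**Assumption 2** There are increasing, totally bounded Borel sets $\mathcal E_k$ with $\mu(\mathcal E_k)\to1$.

**Assumption 3** As $b\to0$, $\mu(B_{x,b})^{-1}\int_{B_{x,b}}\eta\,d\mu\to\eta(x)$ in $\mu$-measure.

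Let $\mathcal N_k(u)$ be the least number of open balls of radius $u$ that cover $\mathcal E_k$.

**Theorem 4 (Strong consistency)** Suppose that Assumptions 1–3 hold. Let $0<\epsilon<1$ and $\mu(\mathcal E_k^c)\le\epsilon/4$. For all sufficiently small $b$ and all $\mathbf n$,

$$\mathbb P(L_{\mathbf n}-L^*>\epsilon)\le C\exp\Big(-c\,\epsilon\sqrt{\hat{\mathbf n}/\mathcal N_k(b/2)}\Big),$$

where $c,C>0$ depend only on $N$, $t_0$ and $\rho(t_0)$. Suppose further that $b\to0$. If $\mathcal N_k(b/2)/\hat{\mathbf n}\to0$ for every $k$, then $\mathbb EL_{\mathbf n}\to L^*$. If $\mathcal N_k(b/2)\log^2\hat{\mathbf n}/\hat{\mathbf n}\to0$ for every $k$, then $L_{\mathbf n}\to L^*$ almost surely as $\mathbf n\to\infty$.

Compared with Younso (n.d.), this needs no mixing rate, no condition on joint small ball probabilities and no restriction to cubes. The covering number is not squared, at the price of one more logarithm.

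The power $\hat{\mathbf n}^{1/2}$ cannot be improved. Take $X$ constant, and take the labels from Theorem 2(ii) with mean $1/4$ and $\Gamma=\{\nu:\nu_1>1/2\}$. Then $L_{\mathbf n}-L^*=1/2$ whenever $\hat\mu_{\mathcal I_{\mathbf n}}\in\Gamma$.

## 4 Proofs

### 4.1 Random halves

Call a finite family $(Z_i)_{i\in I}$ *$r$-correlated* if any two disjoint subfamilies have maximal correlation at most $r$. Let $\varepsilon_i$ be independent fair signs, independent of the family. Let $\mathbb E_\varepsilon$ denote expectation over the signs, and put $\mathbf A=\{i:\varepsilon_i=1\}$.

Let $\Delta$ be the norm of a Rademacher sum in a Hilbert space, with $\mathbb E_\varepsilon\Delta^2\le1$. Minkowski's and Khintchine's inequalities give $\mathbb E_\varepsilon\Delta^{2k}\le(2k-1)!!$. Expanding $\cosh$ and then using Jensen's inequality, we get

$$\mathbb E_\varepsilon e^{u\Delta}\le2e^{u^2/2}\quad(u\ge0),\qquad \mathbb E_\varepsilon e^{u\Delta}\le e^{2u}\quad(0\le u\le1).\tag{1}$$

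**Lemma 1** (Bradley (1992)) A centered, square integrable, $r$-correlated family in a separable Hilbert space satisfies $\mathbb E\|\sum\xi_i\|^2\le\frac{1+r}{1-r}\sum\mathbb E\|\xi_i\|^2$.

*Proof.* Let $U$ and $V$ be the sums over $\mathbf A$ and $\mathbf A^c$. Conditioning on $\mathbf A$ and expanding in an orthonormal basis gives $2\mathbb E\langle U,V\rangle\le r\,\mathbb E(\|U\|^2+\|V\|^2)$. Equivalently,

$$\mathbb E\|U+V\|^2-\mathbb E\|U-V\|^2\le r\,\big(\mathbb E\|U+V\|^2+\mathbb E\|U-V\|^2\big).$$

Finally, $\mathbb E\|U-V\|^2=\sum\mathbb E\|\xi_i\|^2$. ∎

**Lemma 2** Let $(Z_i)$ be $r$-correlated. Let $\mathbf B$ be an independent random subset of $I$ with the same law as $\mathbf B^c$. For each possible value $B$, let $T_B$ be a bounded function of $Z_B$ with $\mathbb P(T_B>a)\le\delta$. Then

$$\mathbb Ee^{(T_{\mathbf B}+T_{\mathbf B^c})/2}\le2e^a+(r+2\delta)\,\mathbb Ee^{T_{\mathbf B}}.$$

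*Proof.* Fix $B$, and put $f=e^{T_B/2}$ and $g=e^{T_{B^c}/2}$. By the Cauchy–Schwarz inequality, $\mathbb Ef\le e^{a/2}+\sqrt\delta\|f\|_2$, and likewise for $g$. Hence

$$\mathbb Efg\le\mathbb Ef\,\mathbb Eg+r\|f\|_2\|g\|_2\le2e^a+(\delta+r/2)(\|f\|_2^2+\|g\|_2^2).$$

Now average over $B$. ∎

### 4.2 Proof of Theorem 1

Splitting $I$ into the $t_0^N$ residue classes modulo $t_0$ reduces the theorem to an $r$-correlated family with $r=1-\tau$. By scaling, take $M=1$. Put $u=\tau/16$.

*Step 1: a general bound.* Let $T$ be a bounded function of the data, and let $\Omega_0$ be an event determined by the data. Let $T_B$ be a bounded function of $\xi_B$ with $\mathbb P(T_B>a)\le\tau/4$, for each $B\subset I$. Suppose that on $\Omega_0$

$$|T_{\mathbf A}-T|\le\Delta,\qquad|T_{\mathbf A^c}-T|\le\Delta,$$

where, given the data, $\Delta$ is as in (1). Apply Lemma 2 to $uT_B$. Since $\mathbb E_\varepsilon e^{-u\Delta}\ge e^{-u}$, we obtain

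$$e^{-u}\,\mathbb E[e^{uT};\Omega_0]\le2e^{ua}+(1-\tau/2)e^{2u}\,\mathbb E[e^{uT};\Omega_0]+\mathbb E[e^{uT_{\mathbf A}};\Omega_0^c].$$

We have $e^{-u}-(1-\tau/2)e^{2u}\ge e^{-\tau/16}-e^{-3\tau/8}\ge\tau/5$. Therefore

$$\mathbb E[e^{uT};\Omega_0]\le\frac5\tau\Big(2e^{ua}+\mathbb E[e^{uT_{\mathbf A}};\Omega_0^c]\Big).\tag{2}$$

*Step 2: the sum of squares.* Put $Q_B=\sum_B\|\xi_i\|^2$ and $Q=Q_I$. Take $T_B=\sqrt{2Q_B}$, $T=\sqrt Q$ and $\Omega_0$ the whole space. Markov's inequality allows $a=\sqrt{8v/\tau}$. Since $2Q_{\mathbf A}=Q+\sum\varepsilon_i\|\xi_i\|^2$, we may take

$$\Delta=\Big|\sum\varepsilon_i\|\xi_i\|^2\Big|\Big/\sqrt Q,$$

with $\Delta=0$ if $Q=0$. Its conditional second moment is at most 1. Put $q=32(v+x)/\tau$, so that $\sqrt q\ge2a$. Then (2) gives

$$\mathbb P(Q>q)\le\frac{10}\tau e^{-u\sqrt q/2}.\tag{3}$$

*Step 3: the sum.* Put $S_B=\sum_B\xi_i$, and take

$$T_B=\frac{\min(2\|S_B\|,x)}{\sqrt q},\quad T=\frac{\min(\|S_I\|,x)}{\sqrt q},\quad\Delta=\frac{\|\sum\varepsilon_i\xi_i\|}{\sqrt q},\quad\Omega_0=\{Q\le q\}.$$

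Lemma 1 gives $\mathbb ET_B^2\le1/4$, so $a=\tau^{-1/2}$ is admissible. Both $T$ and $T_B$ are at most $x/\sqrt q\le\sqrt q/2$. By (3), the expectations of $e^{uT}$ and $e^{uT_{\mathbf A}}$ on $\Omega_0^c$ are at most $10/\tau$. Thus (2) yields

$$\mathbb Ee^{uT}\le\frac5\tau\Big(2e^{1/16}+\frac{10}\tau\Big)+\frac{10}\tau\le\frac{75}{\tau^2}.$$

On $\{\|S_I\|\ge x\}$ we have $uT=ux/\sqrt q\ge\tau^{3/2}x/(100\sqrt{v+x})$. Markov's inequality finishes the proof. ∎

### 4.3 Proof of Theorem 2(i)

Fix $0<\lambda<\kappa$ and $0<\theta<1$. For $\nu\in\mathcal P$, put

$$\nu'=(1-\theta)\nu+\theta\mu,\qquad h=\sum_e\sqrt{\mu_e\nu_e'},\qquad\phi(\nu)=2\arccos((1-\theta)h).$$

The function $\phi$ is smooth on a neighborhood of $\mathcal P$, and it converges uniformly to $D(\mu,\cdot)$ as $\theta\to0$. Its partial derivatives are

$$\partial_e\phi(\nu)=-\frac{(1-\theta)^2\sqrt{\mu_e/\nu_e'}}{\sqrt{1-(1-\theta)^2h^2}}.$$

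We have $\mathrm{Var}_{\nu'}\sqrt{\mu/\nu'}=1-h^2$ and $(1-\theta)\mathrm{Var}_\nu\le\mathrm{Var}_{\nu'}$. Hence

$$\mathrm{Var}_\nu\big(e\mapsto\partial_e\phi(\nu)\big)\le1\qquad\text{for all }\nu\in\mathcal P.\tag{4}$$

Put $T_B=\lambda\sqrt m\,\phi(\hat\mu_B)$. Let $\mathbf B$ be $\mathbf A$ conditioned on $||\mathbf A|-m/2|\le m^{2/3}$, an event of probability $1-o(1)$. Define

$$G=m^{-1/2}\sum_i\varepsilon_i(\delta_{Z_i}-\hat\mu_I),\qquad\ell=\langle\nabla\phi(\hat\mu_I),G\rangle .$$

Then $|G|\le2\sqrt m$ and $\mathbb E_\varepsilon|G|^2\le1$. By (4), $\mathbb E_\varepsilon e^{\lambda\ell}\le e^{\lambda^2/2}$. On the conditioning event,

$$\sqrt m(\hat\mu_{\mathbf A}-\hat\mu_I)=\frac m{2|\mathbf A|}G,\qquad\sqrt m(\hat\mu_{\mathbf A^c}-\hat\mu_I)=-\frac m{2|\mathbf A^c|}G .$$

Taylor's formula therefore gives $T_{\mathbf A}=T_I+\lambda\ell+R$ and $T_{\mathbf A^c}=T_I-\lambda\ell+R'$, where

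$$|R|+|R'|\le C\min\big(|G|,\ m^{-1/3}(|G|+|G|^2)\big).$$

By (1), these remainders are negligible, uniformly in the data. Consequently

$$\mathbb Ee^{T_{\mathbf B}}\le(e^{\lambda^2/2}+o(1))\,\mathbb Ee^{T_I},\qquad\mathbb Ee^{(T_{\mathbf B}+T_{\mathbf B^c})/2}\ge(1-o(1))\,\mathbb Ee^{T_I}.$$

Put $a=\lambda\sqrt m(\phi(\mu)+\theta)$. Lemma 1, applied to $\delta_{Z_i}-\mu$, gives $\mathbb P(T_B>a)=o(1)$ uniformly over the possible values $B$. Lemma 2 now gives

$$\big(1-re^{\lambda^2/2}-o(1)\big)\,\mathbb Ee^{T_I}\le2e^a .$$

Since $re^{\lambda^2/2}<1$, Markov's inequality yields

$$\mathbb P(\hat\mu_I\in\Gamma)\le C\exp\Big(-\lambda\sqrt m\,\big(\inf_\Gamma\phi-\phi(\mu)-\theta\big)\Big)$$

for large $m$. All estimates are uniform over the fields considered. Let $\theta\to0$ and $\lambda\uparrow\kappa$. ∎

### 4.4 The extremal fields

The construction uses mixtures of product laws arranged in a ladder. Each rung is hard to distinguish from the previous one, which has a much larger weight.

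For laws $P'\ll P$, write $\chi^2(P'|P)=\int(dP'/dP)^2dP-1$. We use the same letters for their $m$-fold products. If $f$ and $g$ depend on disjoint sets of coordinates, the Cauchy–Schwarz inequality, applied to each factor, gives

$$|P'(fg)|=|P'(f)P'(g)|\le(1+\chi^2(P'|P))^{m/2}\sqrt{P(f^2)P(g^2)}.\tag{5}$$

**Lemma 3** Let $\nu\ne\mu$ have full support, and let $\lambda>0$. For large $m$ there is a law $\sum_{k=-1}^Kw_k\nu_k^{\otimes m}$ on $\Sigma^m$ with marginals $\mu$, which is $(e^{-\lambda^2/2}+o(1))$-correlated and satisfies

$$\nu_0=\mu,\qquad\nu_K=\nu,\qquad1-w_0=O(m^{-4}),\qquad w_K=e^{-(\lambda D(\mu,\nu)+o(1))\sqrt m}.$$

*Proof.* Join $\sqrt\mu$ to $\sqrt\nu$ by a great circle arc $\sqrt{\nu(s)}$, $0\le s\le D(\mu,\nu)$, traversed at speed $1/2$. Its coordinates are bounded away from zero, and $\sum_e\dot\nu_e^2/\nu_e=1$. Cut it into $K=\lceil D(\mu,\nu)\sqrt m/\lambda\rceil$ equal pieces, with endpoints $\nu_0,\dots,\nu_K$. Then, uniformly in $1\le k\le K$,

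$$\chi^2(\nu_k|\nu_{k-1})\le(\lambda^2+o(1))/m .$$

Put $w_k=m^{-4}e^{-\lambda^2k}$ for $1\le k\le K$ and $w_{-1}=m^{-4}$, and give the remaining mass to $w_0$. The choice

$$\nu_{-1}=\mu-\sum_{k=1}^Ke^{-\lambda^2k}(\nu_k-\mu)=\mu+O(m^{-1/2})$$

is a probability law for large $m$, and it makes the marginals equal to $\mu$.

Let $f,g$ be centered, of norm one, and depend on disjoint sets of coordinates. Write $\mathbb Efg=\sum_kw_k\nu_k(f)\nu_k(g)$. For $k\ge1$ we have $w_k\le e^{-\lambda^2}w_{k-1}$. By (5) and Cauchy–Schwarz, these terms contribute at most $e^{-\lambda^2/2+o(1)}$ in absolute value.

The term $k=-1$ is $O(m^{-4})$, by (5) with $P=\mu$. Finally, centering gives

$$|w_0\nu_0(f)|=\Big|\sum_{k\ne0}w_k\nu_k(f)\Big|\le\sqrt{1-w_0},$$

and likewise for $g$. So the term $k=0$ is also $O(m^{-4})$. ∎

This law has no decay of dependence with distance. The next two lemmas provide it.

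**Lemma 4** Let $m\ge1$ and $\Lambda\ge1$. There is a random vector $\omega\in\{0,1\}^m$ such that, with an absolute constant $C$,

$$\mathbb P(\omega\equiv1)\ge\exp\big(-C(\Lambda\log(2m)+\sqrt{m\Lambda})\big),$$

and $|\mathbb Efg|\le2e^{-\Lambda}\|f\|_2\|g\|_2$ whenever $f,g$ depend on disjoint sets of coordinates and $f(0)=g(0)=0$.

*Proof.* Put $\beta=e^{\Lambda/m}-1$, $p_0=e^{-\Lambda}/m$ and

$$p_{k+1}=\min\big(1,\ p_k+\sqrt{\beta p_k(1-p_k)}\big).$$

Let $K$ be the first index with $p_K=1$. To bound $K$, put $h^2=\beta/(1+\beta)$ and consider three ranges.

* As long as $p_{k+1}\le1/2$, we have $p_{k+1}\ge\sqrt{\beta p_k/2}$. So $a_k=\log(\beta/2p_k)$ satisfies $a_{k+1}\le a_k/2$, with $a_0\le3\Lambda$. Within $\lceil\log_2(3m)\rceil$ steps we thus reach $p_k\ge\frac\beta2e^{-\Lambda/m}=h^2/2$.
* For $h^2/2\le p_k\le1/2$, the next step increases $\sqrt{p_k}$ by at least $h/4$.
* For $p_k>1/2$, the next step reaches 1 or decreases $\sqrt{1-p_k}$ by at least $h/4$.

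As $h^{-2}\le1+m/\Lambda$, it follows that $K\le C(\log(2m)+\sqrt{m/\Lambda})$.

Choose $k\in\{0,\dots,K\}$ with probability $w_k$ proportional to $e^{-2\Lambda k}$. Given $k$, let the coordinates of $\omega$ be independent with law $P_k=\mathrm{Bernoulli}(p_k)$. Then $\mathbb P(\omega\equiv1)\ge e^{-2\Lambda K}/2$.

Since $\chi^2(P_k|P_{k-1})\le\beta$, inequality (5) bounds the contribution of $k\ge1$ to $|\mathbb Efg|$ by $e^{-3\Lambda/2}\|f\|_2\|g\|_2$. Since $f(0)=0$, we have $P_0(f)^2\le mp_0\,P_0(f^2)$, and likewise for $g$. So $k=0$ contributes at most $e^{-\Lambda}\|f\|_2\|g\|_2$. ∎

**Lemma 5** Let $N/2\le\gamma<N$ and $\delta>0$. There are $c,t_1>0$ such that, for every large $n$, some random set $\mathcal C\subset\mathcal I_n$ has the following properties.

(a) $\mathbb P(\mathcal C\ne\emptyset)\le n^{-N-2}$ and $\mathbb P(\mathcal C=\mathcal I_n)\ge e^{-\delta n^\gamma}$.

(b) Let $V\in\Sigma^{\mathcal I_n}$ be independent of $\mathcal C$. Put $H_{\mathbf i}=V_{\mathbf i}$ on $\mathcal C$, and $H_{\mathbf i}=*$ elsewhere, where $*$ is an extra symbol. Then $H$ has $\rho(t)\le e^{-ct^\gamma}$ for $t\ge t_1$.

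*Proof.* Let $2^{J-1}<n\le2^J$. For $j_0\le j<J$, divide $\mathcal I_{2^J}$ into $m_j=2^{N(J-j)}$ dyadic blocks of side $2^j$. Label these blocks by a vector $\omega^j$ from Lemma 4, with

$$\Lambda_j=3+c(\sqrt N\,2^{j+1})^\gamma,\qquad 0<c\le1 .$$

Also take a Bernoulli switch of mean $W=n^{-N-2}e^{-\Lambda_{J-1}}$. All these objects are independent. A site of $\mathcal I_n$ belongs to $\mathcal C$ when the switch and all the blocks containing that site have label 1.

By Lemma 4,

$$\begin{aligned}-\log\mathbb P(\mathcal C=\mathcal I_n)&\le\log\frac1W+C\sum_{j=j_0}^{J-1}\big(\Lambda_j\log(2m_j)+\sqrt{m_j\Lambda_j}\big)\\&\le C_{N,\gamma}\big(cn^\gamma+\log^2(2n)+2^{-j_0(N-\gamma)/2}n^{N/2}\big).\end{aligned}$$

Taking $c$ small and $j_0$ large proves (a).

Put $t_1=\sqrt N2^{j_0}$. Let $\mathcal S,\mathcal T\subset\mathcal I_n$ be nonempty and at distance at least $t\ge t_1$. No block of side $2^{j_0}$ meets both sets. Let $j<J$ be the largest level with this property. Some cube of side $2^{j+1}$ meets both sets, so $\Lambda_j\ge3+ct^\gamma$.

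Take functions $f(H_{\mathcal S})$ and $g(H_{\mathcal T})$. After subtracting constants, they vanish on the all-$*$ configuration. Condition on everything except $\omega^j$. The two functions then depend on disjoint coordinates of $\omega^j$ and vanish at zero. Lemma 4 and Cauchy–Schwarz give $|\mathbb Efg|\le2e^{-\Lambda_j}\|f\|_2\|g\|_2$.

Moreover $\mathbb P(f\ne0)\le W$, so $(\mathbb Ef)^2\le W\,\mathbb Ef^2$, and likewise for $g$. Hence

$$|\mathrm{Corr}(f,g)|\le\frac{2e^{-\Lambda_j}+W}{1-W}\le e^{-ct^\gamma}.\qquad∎$$

Theorem 2(ii) is the case $\gamma=N/2$ of the following statement.

**Proposition 1** Let $N/2\le\gamma<N$ and $\delta>0$, and let $\Gamma\subset\mathcal P$ be open and nonempty. There is a strictly stationary field with marginal $\mu$, with $\rho(1)\le r$ and $\rho(t)=O(e^{-ct^\gamma})$ for some $c>0$, such that for large $n$

$$\mathbb P(\hat\mu_{\mathcal I_n}\in\Gamma)\ge\exp\big(-\kappa D(\mu,\Gamma)n^{N/2}-\delta n^\gamma\big).$$

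*Proof.* Choose $\nu\in\Gamma\setminus\{\mu\}$ with full support, and $\lambda>\kappa$, such that

$$\lambda D(\mu,\nu)\le\kappa D(\mu,\Gamma)+\delta/4.$$

Choose $r'\in(e^{-\lambda^2/2},r)$. Choose $0<\theta\le r-r'$ so that $\Gamma$ contains the closed total variation ball of radius $3\theta$ about $\nu$.

*Construction.* To each lattice cube $Q$ of side $n\ge n_0$ attach two objects:

* a set $\mathcal C^Q\subset Q$ from Lemma 5, with $\delta/4$ in place of $\delta$;
* a vector $V^Q$ from Lemma 3, with $m=n^N$, together with its mixture index $k^Q$.

Take also an i.i.d. field $V^0$ with marginal $\mu$. All these objects are independent. Choose $n_0$ so large that every $V^Q$ is $r'$-correlated and

$$\sum_{n\ge n_0}n^{-2}\le\theta,\qquad\sum_{n\ge n_0}(2n)^N\,\mathbb P(k^{\mathcal I_n}\ne0)\le\theta .\tag{6}$$

Order the cubes by increasing side, and break ties by the lexicographic order of their corners. Put $Z_{\mathbf i}=V_{\mathbf i}^Q$ for the first cube $Q$ with $\mathbf i\in\mathcal C^Q$. If there is none, put $Z_{\mathbf i}=V^0_{\mathbf i}$.

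This field is strictly stationary and has marginal $\mu$. It is a sitewise function of $V^0$ and of the independent fields $H^Q$ of Lemma 5. Tensorization gives $\rho(t)\le e^{-ct^\gamma}$ for $t\ge t_1$.

*The bound on $\rho(1)$.* Write $\Pi=(\mathcal C^Q)_Q$ and $k=(k^Q)_Q$. Given $\Pi$, tensorization shows that disjoint parts of $Z$ have maximal correlation at most $r'$. It remains to control the dependence between $Z$ and $\Pi$. We use the non-adaptive case of the revealment argument of Schramm and Steif (2010).

Let $\mathcal R$ be the set of cubes that meet some cube $Q'$ of at least the same side with $k^{Q'}\ne0$. This set is independent of $\Pi$, and $\mathbb P(Q\in\mathcal R)\le\theta$ by (6).

Given $(\Pi,k)$, the variables $Z_{\mathbf i}$ are independent. The law of $Z_{\mathbf i}$ is $\mu$ unless its value is taken from a cube $Q'$ with $k^{Q'}\ne0$. Whether this happens depends only on $\mathcal C^{Q'}$ and on the sets attached to earlier cubes meeting $Q'$. So the conditional law of $Z$ depends only on $(k,\Pi_{\mathcal R})$.

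Let $F(\Pi)$ be centered, with Hoeffding decomposition $\sum_{U\ne\emptyset}F_U$ over finite sets $U$ of cubes. Then

$$\|\mathbb E[F\mid Z]\|_2^2\le\|\mathbb E[F\mid k,\Pi_{\mathcal R}]\|_2^2=\sum_{U\ne\emptyset}\mathbb P(U\subset\mathcal R)\|F_U\|_2^2\le\theta\|F\|_2^2.$$

By symmetry of maximal correlation, $\mathrm{Var}\,\mathbb E[f\mid\Pi]\le\theta\,\mathrm{Var}f$ for every $f(Z)$. The conditional covariance formula now gives $\rho(1)\le r'+\theta\le r$.

*The deviation.* Let $Q=\mathcal I_n$, and condition on the event $\{\mathcal C^Q=Q,\ k^Q=K\}$. For large $n$, this event has probability at least

$$\exp\big(-\kappa D(\mu,\Gamma)n^{N/2}-3\delta n^\gamma/4\big).$$

Conditionally, $V^Q$ is i.i.d. with law $\nu$, so its empirical law is within $\theta$ of $\nu$ with probability tending to one. By Lemma 5(a) and (6), the expected fraction of $Q$ covered by the other sets $\mathcal C^{Q'}$ is at most $\theta$. This fraction is thus at most $2\theta$ with probability at least $1/2$. Hence $\hat\mu_Q\in\Gamma$ with conditional probability at least $1/3$ for large $n$. ∎

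**Proof of Corollary 1.** Decide for the hypothesis closer to $\hat\mu_I$ in the metric $D$. An error puts $\hat\mu_I$ at distance at least $D(\mu,\nu)/2$ from the true marginal. Theorem 2(i) gives the upper bound.

For the lower bound, let $\pi$ be the Fisher–Rao midpoint of $\mu$ and $\nu$, and let $\lambda>\kappa$. By Lemma 3, for large $m$ each hypothesis contains a law that dominates $w\,\pi^{\otimes m}$, where

$$w=e^{-(\lambda D(\mu,\nu)/2+o(1))\sqrt m}.$$

Every test errs with probability at least $w/2$ under one of these two laws. Let $\lambda\downarrow\kappa$. ∎

### 4.5 Proof of Theorem 3

For (ii), apply Proposition 1 with exponent $s$, with $\mu$ uniform on $\{-1,1\}$, and with $\Gamma$ the set of laws of mean greater than $1/2$.

For (i), assume $|\xi_{\mathbf i}|\le1$ and $\epsilon<1$. Theorem 1 gives the speed $n^{N/2}$. We obtain the speed $n^\gamma$ by removing corridors at successive scales, an idea taken from Merlevède et al. (2011).

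Put $a=(N-\gamma)/(2\gamma)$, and choose $\delta>0$ with $3N\delta/(1-2^{-a})\le\epsilon/8$. Define

$$\lambda=\tfrac12c\,\delta^\gamma n^{\gamma-N},\qquad\Phi(m)=\log\mathbb E\exp\Big(\lambda\sum_{\mathcal I_m}\xi_{\mathbf i}\Big)\ge0,$$

$$m_0=n,\qquad g_j=\lceil\delta m_j(m_j/n)^a\rceil,\qquad m_{j+1}=\lfloor(m_j-g_j)/2\rfloor .$$

Stop at the first index $J$ with $\lambda m_J^N\le\epsilon/2$. Then $J\le\log_2n$. For $j<J$, the side $m_j$ is at least a constant times $n^{1-\gamma/N}$. So $g_j$ is at least a constant times $n^{(N-\gamma)/(2N)}$. Since $a\gamma\le N-\gamma$, we also have $\lambda m_j^N\le cg_j^\gamma/2$.

A cube of side $m_j$ contains $2^N$ cubes of side $m_{j+1}$ at mutual distances at least $g_j$. At most $N(g_j+1)m_j^{N-1}$ sites are left over. Repeated use of $|\mathrm{Cov}(U,V)|\le4\alpha\|U\|_\infty\|V\|_\infty$ gives

$$\Phi(m_j)\le2^N\Phi(m_{j+1})+\lambda N(g_j+1)m_j^{N-1}+2^{N+2}\alpha(g_j)e^{\lambda m_j^N}.$$

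The last term is $O(e^{-cg_j^\gamma/2})=O(1/n)$. For large $n$, the ratios $u_j=\Phi(m_j)/(\lambda m_j^N)$ therefore satisfy

$$u_j\le u_{j+1}+3N\delta\,2^{-ja}+O(1/n).$$

Hoeffding's lemma gives $u_J\le\lambda m_J^N/2\le\epsilon/4$. Thus $u_0\le\epsilon/2$ for large $n$, and

$$\mathbb P\Big(\sum_{\mathcal I_n}\xi_{\mathbf i}\ge\epsilon n^N\Big)\le e^{-\epsilon\lambda n^N/2}=e^{-\epsilon c\delta^\gamma n^\gamma/4}.$$

The same bound holds for $-\xi$. ∎

### 4.6 Proof of Theorem 4

Cover $\mathcal E_k$ by $\mathcal N=\mathcal N_k(b/2)$ balls of radius $b/2$. Let $G$ be the union of those with measure at least $\epsilon/(4\mathcal N)$. If $x$ lies in one of these balls, then $B_{x,b}$ contains that ball. Hence

$$\mu(G^c)\le\frac\epsilon2,\qquad\inf_{x\in G}\mu(B_{x,b})\ge\frac\epsilon{4\mathcal N},\qquad\int_G\frac{\mu(dx)}{\mu(B_{x,b})}\le\mathcal N .$$

Put $\zeta=2\eta-1$ and, for $x\in G$,

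$$\zeta_{\mathbf n}(x)=\frac1{\hat{\mathbf n}\,\mu(B_{x,b})}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}(2Y_{\mathbf i}-1)\mathbb 1_{\{X_{\mathbf i}\in B_{x,b}\}}.$$

The excess risk is the integral of $|\zeta|$ over the set where $g_{\mathbf n}$ differs from the Bayes rule. At points of $G$ in that set, $|\zeta|\le|\zeta_{\mathbf n}-\zeta|$. By Assumption 3, $\int_G|\mathbb E\zeta_{\mathbf n}-\zeta|\,d\mu\le\epsilon/4$ for small $b$. So

$$L_{\mathbf n}-L^*\le\frac{3\epsilon}4+\|\zeta_{\mathbf n}-\mathbb E\zeta_{\mathbf n}\|_{L^2(G,\mu)} .$$

Apply Theorem 1 in $L^2(G,\mu)$ with $v=\mathcal N/\hat{\mathbf n}$, $M=8\mathcal N/(\epsilon\hat{\mathbf n})$ and $x=\epsilon/4$. Since $v+Mx=3\mathcal N/\hat{\mathbf n}$, this proves the stated inequality.

Under the first condition on $b$, the bound tends to zero for each $\epsilon$, which gives consistency. Under the second, it is at most $\hat{\mathbf n}^{-2}$ once $\min_ln_l$ is large. As $\sum_{\mathbf n}\hat{\mathbf n}^{-2}<\infty$, the Borel–Cantelli lemma gives strong consistency. ∎

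## Bibliographie

[1] Abraham, C., Biau, G. and Cadre, B. (2006). On the kernel rule for function classification. *Ann. Inst. Statist. Math.*, 58, pp. 619–633.

[2] Aida, S. and Stroock, D. (1994). Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.*, 1, pp. 75–86.

[3] Bradley, R.C. (1989). A caution on mixing conditions for random fields. *Statist. Probab. Lett.*, 8, pp. 489–491.

[4] Bradley, R.C. (1992). On the spectral density and asymptotic normality of weakly dependent random fields. *J. Theoret. Probab.*, 5, pp. 355–373.

[5] Bradley, R.C. (1993). Equivalent mixing conditions for random fields. *Ann. Probab.*, 21, pp. 1921–1926.

[6] Bradley, R.C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.*, 2, pp. 107–144.

[7] Bryc, W. and Smoleński, W. (1993). Moment conditions for almost sure convergence of weakly correlated random variables. *Proc. Amer. Math. Soc.*, 119, pp. 629–635.

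[8] Csáki, P. and Fischer, J. (1963). On the general notion of maximal correlation. *Magyar Tud. Akad. Mat. Kutató Int. Közl.*, 8, pp. 27–51.

[9] Gromov, M. and Milman, V.D. (1983). A topological application of the isoperimetric inequality. *Amer. J. Math.*, 105, pp. 843–854.

[10] Merlevède, F., Peligrad, M. and Rio, E. (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. *Probab. Theory Related Fields*, 151, pp. 435–474.

[11] Peligrad, M. and Gut, A. (1999). Almost-sure results for a class of dependent random variables. *J. Theoret. Probab.*, 12, pp. 87–104.

[12] Rao, C.R. (1945). Information and the accuracy attainable in the estimation of statistical parameters. *Bull. Calcutta Math. Soc.*, 37, pp. 81–91.

[13] Schramm, O. and Steif, J.E. (2010). Quantitative noise sensitivity and exceptional times for percolation. *Ann. of Math.*, 171, pp. 619–672.

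[14] Utev, S. and Peligrad, M. (2003). Maximal inequalities and an invariance principle for a class of weakly dependent random variables. *J. Theoret. Probab.*, 16, pp. 101–115.

[15] Valenzuela-Domínguez, E., Krebs, J.T.N. and Franke, J.E. (2017). A Bernstein inequality for spatial lattice processes. arXiv:1702.02023.

[16] Younso, A. (2017). On nonparametric classification for weakly dependent functional processes. *ESAIM: PS*, doi:10.1051/ps/2017002.

[17] Younso, A. (n.d.). Kernel classification rule for functional random fields. Research note, Damascus University.

[18] Yuan, Z. and Dette, H. (2022). Exponential inequalities for some mixing processes and dynamic systems. arXiv:2208.11481.
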